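# Generalized Vector Equilibrium Problems on Unbounded Sets: Nonconvex Guiding Functions and an Exact Index Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized (set-valued) vector equilibrium problems on closed convex subsets of reflexive Banach spaces, under the usual diagonal and convexity assumptions and a weak closedness assumption. We extend the coercivity condition of Allevi, Konnov and Rocco by perturbing its convex coercive function with a completely continuous operator, and we impose it on one level set only. Nonconvex and saddle-shaped functions are thereby admitted. We attach an integer index to these data and prove that the condition guarantees a solution at or below that level if and only if the index is nonzero. We also show that the theorem of Allevi, Konnov and Rocco holds for a given convex, weakly coercive function exactly when all its lower level sets are bounded. In infinite dimensions this is more than they assume.

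**2020 Mathematics Subject Classifications:** 90C33, 47J20, 49J40, 47H11

**Key Words and Phrases:** Generalized vector equilibrium problems, set-valued bifunctions, coercivity condition, guiding functions, fixed point index

## 1. Introduction

Equilibrium problems give a common form to minimization problems, variational inequalities and noncooperative games [5]. Their vector and set-valued versions allow for several criteria and for uncertain outcomes. When the feasible set is unbounded, existence depends on a condition at infinity, and much work has gone into weakening such conditions; see [4, 8, 11, 15–17].

We treat the four formulations studied by Allevi, Konnov and Rocco [1]. Throughout, $X$ is a real reflexive Banach space, $Y$ is a real Banach space, and $K\subseteq X$ is nonempty, closed and convex. The bifunction $\Phi$ maps $K\times K$ to subsets of $Y$, and $C(x)\ne\{0\}$ is a convex pointed cone in $Y$ for each $x\in K$. We seek $\bar x\in K$ such that

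$$\text{(GVEP1)}\qquad \Phi(\bar x,y)\not\subseteq V(\bar x)\quad\forall y\in K,$$

or such that

$$\text{(GVEP2)}\qquad \Phi(\bar x,y)\cap V(\bar x)=\emptyset\quad\forall y\in K.$$

The choice $V(x)=-\operatorname{int}C(x)$, for which the cones are assumed solid, gives (GVEP1a) and (GVEP2a). The choice $V(x)=-C(x)\setminus\{0\}$ gives (GVEP1b) and (GVEP2b).

The main theorem of [1] builds on a condition due to Konnov and Dyabilkin [16] and Konnov and Liu [17]. It uses a convex lower semicontinuous function $\mu$ that is *weakly coercive*, meaning that some nonempty lower level set of $\mu$ on $K$ is bounded. The condition reads as follows.

**(G)** *There is $r\in\mathbb R$ such that every $x\in K$ with $\mu(x)>r$ admits $z\in K$ with $\mu(z)<\mu(x)$ and $\Phi(x,z)\subseteq -C(x)$.*

In [1] the points $x$ for which some $y$ satisfies $\mu(y)\le r$ and $\Phi(x,y)\subseteq V(x)$ are exempted. At those points one can take $z=y$, so the two forms agree.

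Condition (G) and the later conditions of [8, 11] work by controlling the solutions of the problem on large bounded convex sets. They therefore miss problems of saddle type, whose truncations have spurious solutions arbitrarily far away (Example 1). For problems given by an operator, degree theory goes further: see [3, 10, 13] for variational inequalities and [20] for vector variational inequalities. See also [9, 18, 21] for Krasnosel'skii's method of guiding functions. Under the assumptions of [1], however, $\Phi$ need not come from any operator.

The purpose of this paper is to remove the convexity of $\mu$ in this general setting and to determine exactly when the resulting condition works. We replace $\mu$ by a pair $(\varphi,T)$, with $\varphi$ convex, lower semicontinuous and coercive, and $T$ completely continuous. We require a descent condition on one level $\varphi=\rho$. Under assumptions (i)–(iii) of Section 3 we prove the following.

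- If an integer $\operatorname{ind}(\varphi,T,\rho)$, which does not depend on $\Phi$, is nonzero, there is a solution with $\varphi\le\rho$ (Theorem 1). Condition (G) with coercive $\mu$ is the case $T=0$.
- If the index is zero, some problem satisfies all the assumptions and has no such solution (Theorem 2). This holds for every $X$, $K$ and $C$.
- In finite dimensions, for a problem without solutions outside an open ball, our condition with nonzero index holds exactly when every admissible modification of $\Phi$ inside the ball is solvable (Theorem 3).

In finite dimensions, for instance, any coercive $C^1$ function may replace $\mu$, provided that descent is measured by its derivative. If $K=-K$, so may any even $C^1$ function (Corollary 1).

Theorem 3 of [1] assumes solvability on bounded sets in place of closedness. That scheme does not extend to our condition (Example 2). We determine its exact range of validity in Proposition 1, which shows that it needs a correction in infinite dimensions.

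The tools are classical: Browder's selections [7], closedness along segments as in Brezis, Nirenberg and Stampacchia [6], and the theorems of Borsuk and Hopf. Sums of a convex and a $C^1$ function are the functionals of Szulkin [19]. Lemma 2(c) adapts the theorem of Krasnosel'skii and Amann [2, 18] on the degree of a coercive gradient. To our knowledge, the index criterion for general bifunctions and its converse in the weak topology are new.

## 2. Preliminaries

A *polytope* is the convex hull of finitely many points. A function on $K$ is *coercive* if all its lower level sets are bounded. An operator $T:K\to X^*$ is *completely continuous* if, on each bounded set, it is continuous from the weak to the norm topology. Such an operator is bounded on bounded sets.

We often use the following selection argument [7]. If open sets $O_z$, indexed by a finite set $Z\subseteq X$, cover a compact Hausdorff space, then a partition of unity gives a continuous map $f$ with $f(x)\in\operatorname{conv}\{z:x\in O_z\}$. By Tietze's theorem, a continuous map from a closed subset of a normal space into a polytope extends to the whole space.

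Let $U$ be open in a polytope $\Delta$, and let $f:\overline U\to\Delta$ be continuous, without fixed points on the boundary of $U$ in $\Delta$. Its fixed point index is

$$i_\Delta(f,U)=\deg\bigl(I-f\circ\pi,\ \pi^{-1}(U)\cap O,\ 0\bigr).$$

Here $\pi$ is a Euclidean projection of $\operatorname{aff}\Delta$ onto $\Delta$, and $O$ is an open ball containing $\Delta$. We use the following standard facts [14, 18].

- The index has the homotopy and excision properties. It is $0$ if $f$ has no fixed point, and $1$ if $f$ is constant with value in $U$.
- It equals $i_{\Delta_0}(f,U\cap\Delta_0)$ if $f$ takes values in a polytope $\Delta_0\subseteq\Delta$. It equals $\deg(I-f,U,0)$ if $U$ is open in $\operatorname{aff}\Delta$.
- (Borsuk) An odd continuous map with no zero on the boundary of a bounded, open, symmetric neighbourhood of $0\in\mathbb R^n$ has odd degree there.
- (Hopf) Let $D\subset\mathbb R^n$, $n\ge1$, be compact and convex with nonempty interior. If $\deg(v,\operatorname{int}D,0)=0$, then $v|_{\partial D}$ has a continuous extension to $D$ without zeros.

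**Definition 1.** A *guiding pair* $(\varphi,T)$ consists of a convex, lower semicontinuous, coercive function $\varphi:K\to\mathbb R$ and a completely continuous operator $T:K\to X^*$. Put

$$h(x,z)=\varphi(z)-\varphi(x)+\langle T(x),z-x\rangle .$$

A point $x\in K$ is *critical* if $h(x,z)\ge0$ for all $z\in K$. A number $\rho>\min_K\varphi$ is a *regular level* if no critical point has $\varphi(x)=\rho$.

We write $W_\rho=\{x\in K:\varphi(x)\le\rho\}$ and $U_\rho=\{x\in K:\varphi(x)<\rho\}$. Once $\rho$ is fixed, we put

$$k(x,z)=\varphi(z)-\rho+\langle T(x),z-x\rangle=h(x,z)+\varphi(x)-\rho .$$

The sets $W_\rho$ are weakly compact, and $h$ and $k$ are convex in $z$. A finite convex function on a polytope is upper semicontinuous [12], so $\varphi$ is continuous on polytopes. Hence $k$ is continuous on $B\times\Delta$ whenever $\Delta\subseteq K$ is a polytope and $B\subseteq K$ is bounded and carries the weak topology. The function $h(\cdot,z)$ is weakly upper semicontinuous on such $B$.

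**Lemma 1.** *Let $\min\varphi<\rho\le\sigma$, and suppose that $N=W_\sigma\setminus U_\rho$ contains no critical point. Then there is a polytope $\Delta\subseteq K$ meeting $U_\rho$ such that*

$$\text{for each }x\in N\text{ there is }z\in\Delta\text{ with }h(x,z)<0. \tag{1}$$

*For any such $\Delta$ and any polytope $\Delta'$ with $\Delta\subseteq\Delta'\subseteq K$, there is a Lipschitz map $f:\Delta'\to\Delta$ with $h(x,f(x))<0$ on $\Delta'\cap N$.*

*Proof.* For $x\in N$, choose $z_x$ with $h(x,z_x)<0$ and put $O_x=\{u\in W_\sigma:h(u,z_x)<0\}$. For $x\in U_\rho$, put $z_x=x$ and $O_x=\{u\in W_\sigma:k(u,x)<0\}$. These sets form a weakly open cover of $W_\sigma$. Since $h(u,\cdot)\le k(u,\cdot)$ for $u\in N$, we have $h(u,z_x)<0$ on $O_x\cap N$ in both cases. Take a finite subcover, and let $\Delta$ be the convex hull of the corresponding $z_x$ and a point of $U_\rho$.

For the second assertion, the selection argument gives a continuous $f$ on the compact set $\Delta'\cap N$. Extend it to $\Delta'$ and approximate it uniformly by a piecewise affine map into $\Delta$. The strict inequality persists by compactness. □

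**Definition 2.** Let $\rho$ be a regular level. A polytope $\Delta\subseteq K$ is *adapted* if it meets $U_\rho$ and satisfies (1) with $\sigma=\rho$. A *test map* is a continuous $f:\Delta\cap W_\rho\to\Delta$ such that $h(x,f(x))<0$ whenever $\varphi(x)=\rho$. We set

$$\operatorname{ind}(\varphi,T,\rho)=i_\Delta(f,\Delta\cap U_\rho).$$

This number is well defined. Test maps exist by Lemma 1, and they have no fixed point with $\varphi(x)=\rho$ because $h(x,x)=0$. They form a convex set, so the choice of $f$ does not matter. Two adapted polytopes lie in a third, on which Lemma 1 provides a test map with values in either of the two. So the choice of $\Delta$ does not matter either. By Lemma 1 and excision, the index is constant on every interval of regular levels.

**Lemma 2.** *Let $\rho$ be a regular level.*

*(a) If $T=0$, the index is $1$.*

*(b) If $K=-K$, $\varphi$ is even and $T$ is odd, the index is odd.*

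*(c) Let $T=\psi'|_K$ with $\psi\in C^1(X)$. If $\mu=\varphi+\psi$ is coercive on $K$ and all critical points lie in $U_\rho$, the index is $1$.*

*(d) If $K=X$ is a Hilbert space and $\varphi=\frac12\|\cdot\|^2$, the index is the Leray–Schauder degree $\deg(I+T,U_\rho,0)$.*

*Proof.* (a) A constant map with value in $U_\rho$ is a test map.

(b) Choose $\Delta$ symmetric. Since $h(-x,-z)=h(x,z)$, the odd part of a test map is a test map. The projection $\pi$ is odd and $0\in U_\rho$, so Borsuk's theorem applies.

(c) The function $\psi$ is bounded on bounded subsets of $K$. Hence $\mu$ is bounded above on each lower level set of $\varphi$, and conversely. Choose successively $\alpha$, $\rho_1>\rho$, $\beta>\alpha$ and $\sigma$ such that, within $K$,

$$W_\rho\subseteq\{\mu<\alpha\},\qquad \{\mu\le\alpha\}\subseteq U_{\rho_1},\qquad W_{\rho_1}\subseteq\{\mu<\beta\},\qquad \{\mu\le\beta\}\subseteq W_\sigma .$$

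Lemma 1 gives $\Delta$, a Lipschitz map $f:\Delta\to\Delta$ and $c>0$ such that $h(x,f(x))\le-c$ on $\Delta\cap N$. This inequality holds in particular where $\alpha\le\mu\le\beta$.

The equation $\dot x=f(x)-x$ generates a semiflow $S_t$ on $\Delta$, and

$$S_tx=e^{-t}x+(1-e^{-t})f_t(x),\qquad f_t(x)=\frac1{e^t-1}\int_0^te^sf(S_sx)\,ds\in\Delta .$$

With $f_0=f$, the map $(t,x)\mapsto f_t(x)$ is continuous. Since $\varphi$ is convex and continuous on $\Delta$ and $\psi$ is differentiable,

$$\limsup_{t\downarrow0}\frac{\mu(S_tx)-\mu(x)}t\le h(x,f(x)).$$

Let $x\in\Delta$ and $\varphi(x)=\rho_1$. Then $\alpha<\mu(x)<\beta$, and therefore

$$\mu(S_tx)\le\max\{\alpha,\mu(x)-ct\}\qquad(t\ge0).$$

So $S_tx\ne x$ for $t>0$, and $S_\tau x\in U_{\rho_1}$ for $\tau=(\beta-\alpha)/c$. Consequently none of the following homotopies fixes $x$: the family $f_t$ with $0\le t\le\tau$, the linear homotopy from $f_\tau$ to $S_\tau$, and the linear homotopy from $S_\tau$ to a constant in $\Delta\cap U_\rho$. The index is thus $1$ at level $\rho_1$, and hence at level $\rho$.

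(d) Here $2h(x,z)=\|z+T(x)\|^2-\|x+T(x)\|^2$. Since $T$ is compact and $\rho$ is regular, $\|x+T(x)\|\ge\delta>0$ on the sphere $\varphi=\rho$. Take a continuous map $f$ from $W_\rho$ into a finite-dimensional subspace $E$ with $\sup\|f+T\|<\delta$. Any polytope in $E$ containing $f(W_\rho)$ and $W_\rho\cap E$ is adapted, and $f$ restricts to a test map on it. The index is therefore $\deg(I-f,U_\rho\cap E,0)$, which is the Leray–Schauder degree by definition. □

## 3. Existence Results for (GVEP1a) and (GVEP1b)

This section contains the existence theorem and the results showing that it is sharp. We treat the two problems together by setting

$$P(x)=\{y\in K:\Phi(x,y)\subseteq V(x)\},\qquad Q(x)=\{y\in K:\Phi(x,y)\subseteq-C(x)\}.$$

Then $P(x)\subseteq Q(x)$, and $x$ is a solution exactly when $P(x)=\emptyset$. Our assumptions are the following.

- **(i)** $\Phi(x,x)=\{0\}$ for all $x\in K$.
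- **(ii)** If $z\in Q(x)$ and $y\in P(x)$, then $]z,y[\ \subseteq P(x)$.
- **(iii)** For each $y\in K$ and each bounded $B\subseteq K$, the set $\{x\in B:y\in P(x)\}$ is weakly open in $B$.

The first two are those of [1], and the third follows from the closedness assumption of [1, Corollaries 1 and 2]. They give $x\in Q(x)\setminus P(x)$. They also show that $P(x)$ is convex and contains $]x,y]$ whenever it contains $y$.

For existence, the following consequence of (iii) is enough.

- **(iii′)** For each $y\in K$ and each polytope $\Delta\subseteq K$, the set $\{x\in\Delta:y\in P(x)\}$ is open in $\Delta$. Moreover, if $y\in P(x)$ and a bounded net $(x_\nu)$ in $K$ converges weakly to $x$, then some $w\in\ ]x,y]$ belongs to $P(x_\nu)$ for a cofinal set of $\nu$.

**Remark 1.** Let $Y=\mathbb R$, $C(x)=\mathbb R_+$ and $\Phi(x,y)=\{\langle F(x),y-x\rangle\}$, with $F$ continuous on polytopes. Then (iii′) holds if $F$ is pseudomonotone in Karamardian's sense. It also holds if $F$ is bounded on bounded sets and pseudomonotone in Brezis' sense along bounded nets.

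Indeed, suppose it fails, and put $y_t=x+t(y-x)$. For each $t\in\ ]0,1]$ we eventually have $\langle F(x_\nu),y_t-x_\nu\rangle\ge0$. In the first case this gives $\langle F(y_t),y-x\rangle\ge0$. In the second it gives $\limsup\langle F(x_\nu),x_\nu-x\rangle\le0$. Either way $\langle F(x),y-x\rangle\ge0$ follows, contrary to $y\in P(x)$.

Given a guiding pair and $\rho>\min\varphi$, our coercivity condition is the following, where $\varphi'$ denotes the one-sided directional derivative.

**(D)** *For every $x\in K$ with $\varphi(x)=\rho$ there is $z\in Q(x)$ such that*

$$\varphi'(x;z-x)+\langle T(x),z-x\rangle<0. \tag{2}$$

**Remark 2.** Inequality (2) says that $h(x,x+t(z-x))<0$ for some $t\in\ ]0,1]$. Hence (D) makes $\rho$ a regular level. If (G) holds with a coercive $\mu$, then (D) holds with $\varphi=\mu|_K$, $T=0$ and any $\rho>\max\{r,\min\varphi\}$. The index is then $1$.

The next lemma plays the role of [1, Lemma 2].

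**Lemma 3.** *Assume (i), (ii) and (D). If $x\in W_\rho$ is not a solution, there is $y\in P(x)$ such that $k(x,w)<0$ for all $w\in\ ]x,y]$.*

*Proof.* There are $z\in Q(x)$ and $t\in\ ]0,1]$ with $k(x,x+t(z-x))<0$. If $\varphi(x)=\rho$, this is (D). If $\varphi(x)<\rho$, take $z=x$.

Fix $u\in P(x)$. For $s\in\ ]0,1[$, assumption (ii) gives $v=(1-s)z+su\in P(x)$, and then $y=x+t(v-x)\in P(x)$. By convexity,

$$k(x,y)\le(1-s)\,k(x,x+t(z-x))+s\,k(x,x+t(u-x)),$$

which is negative for small $s$. Since $k(x,x)\le0$, the conclusion follows. □

**Theorem 1.** *Let $\Phi$ satisfy (i), (ii) and (iii′). If (D) holds and $\operatorname{ind}(\varphi,T,\rho)\ne0$, then (GVEP1) has a solution in $W_\rho$.*

*Proof.* Suppose that $W_\rho$ contains no solution. Fix $x\in W_\rho$ and take $y$ from Lemma 3.

There are a weak neighbourhood $O_x$ of $x$ in $W_\rho$ and a finite set $Z_x\subseteq\ ]x,y]$ such that $P(u)\cap Z_x\ne\emptyset$ for all $u\in O_x$. Otherwise we could choose, for each neighbourhood $O$ and each finite $Z\subseteq\ ]x,y]$, a point $x_{O,Z}\in O$ with $P(x_{O,Z})\cap Z=\emptyset$. This net would contradict (iii′). After shrinking $O_x$, we also have $k(u,w)<0$ for all $u\in O_x$ and $w\in Z_x$.

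Finitely many $O_x$ cover $W_\rho$. Let $Z$ be the union of the corresponding $Z_x$. Then

$$\text{each }u\in W_\rho\text{ admits }w\in Z\cap P(u)\text{ with }k(u,w)<0. \tag{3}$$

Let $\Delta$ be the convex hull of $Z$ and a point of $U_\rho$. It is adapted, because $k(u,\cdot)=h(u,\cdot)$ when $\varphi(u)=\rho$. By (3) and (iii′), the sets

$$\{u\in\Delta\cap W_\rho:\ w\in P(u),\ k(u,w)<0\},\qquad w\in Z,$$

form an open cover of $\Delta\cap W_\rho$. The selection argument gives a continuous $f:\Delta\cap W_\rho\to\Delta$ with $f(u)\in P(u)$ and $k(u,f(u))<0$. This is a test map, and it has no fixed point since $u\notin P(u)$. So the index is zero, a contradiction. □

Lemma 2 turns Theorem 1 into statements in which no index appears.

**Corollary 1.** *Let $\Phi$ satisfy (i), (ii) and (iii′). Let $\mu=\varphi+\psi$, where $\psi\in C^1(X)$ and $(\varphi,\psi'|_K)$ is a guiding pair. Then (GVEP1) has a solution in each of the following cases.*

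*(a) The function $\mu$ is coercive on $K$, and for some $r$ every $x\in K$ with $\mu(x)>r$ admits $z\in Q(x)$ with $\mu'(x;z-x)<0$.*

*(b) $K=-K$, the functions $\varphi$ and $\psi$ are even, and for some $\rho>\varphi(0)$ every $x\in K$ with $\varphi(x)=\rho$ admits $z\in Q(x)$ with $\mu'(x;z-x)<0$.*

*Proof.* In case (a), choose $\rho>\min\varphi$ with $\{x\in K:\mu(x)\le r\}\subseteq U_\rho$. Then (D) holds, all critical points lie in $U_\rho$, and Lemma 2(c) applies. In case (b), use Lemma 2(b). □

For $\psi=0$, case (a) contains Corollaries 1 and 2 of [1] for coercive $\mu$. In finite dimensions every $\mu\in C^1(X)$ has the required form, with $\varphi=\frac12\|\cdot\|^2$.

We turn to the converse. Fix $e(x)\in-V(x)$ for each $x\in K$. For real $t$, we have $te(x)\in V(x)$ exactly when $t<0$, and $te(x)\in-C(x)$ exactly when $t\le0$.

**Theorem 2.** *Let $\rho$ be a regular level of a guiding pair $(\varphi,T)$, with $\operatorname{ind}(\varphi,T,\rho)=0$. Then there is a guiding pair $(\varphi,\tilde T)$, with associated function $\tilde h$, such that:*

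*(a) each $x\in W_\rho$ admits $z\in K$ with $\tilde h(x,z)<0$;*

*(b) each $x\in K\setminus U_\rho$ that is not critical for $(\varphi,T)$ admits $z\in K$ with $h(x,z)<0$ and $\tilde h(x,z)<0$.*

*Consequently $\Phi(x,y)=\{\tilde h(x,y)e(x)\}$ satisfies (i), (ii), (iii), and (D) for the pair $(\varphi,T)$, but has no solution in $W_\rho$. If all critical points of $(\varphi,T)$ lie in $U_\rho$, it has no solution in $K$.*

*Proof.* *Step 1: a test map defined on all of $W_\rho$.* Each $x\in W_\rho$ admits $z$ with $k(x,z)<0$. If $\varphi(x)<\rho$, take $z=x$; otherwise use regularity. Weak compactness and the selection argument give a polytope $\Delta\subseteq K$ meeting $U_\rho$ and a weakly continuous $f:W_\rho\to\Delta$ with

$$k(x,f(x))<0\qquad(x\in W_\rho). \tag{4}$$

Thus $\Delta$ is adapted and $f$ restricts to a test map. The polytope is not a single point, since the index would then be $1$. By compactness, (4) survives a small displacement of $f$ towards a point of the relative interior $\operatorname{ri}\Delta$. So we may assume $f(W_\rho)\subseteq\operatorname{ri}\Delta$.

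*Step 2: removing the fixed points.* Put $D=\Delta\cap W_\rho$, and take interiors and boundaries in $\operatorname{aff}\Delta$. Convexity and continuity of $\varphi$ give $\operatorname{int}D=\operatorname{ri}\Delta\cap U_\rho\ne\emptyset$. Hence $f$ has no fixed point on $\partial D$, and by excision $\deg(I-f,\operatorname{int}D,0)=0$.

By Hopf's theorem, $(I-f)|_{\partial D}$ extends to a field $v$ on $D$ without zeros. Put $f_1(x)=\pi(x-v(x))$. Then $f_1=f$ on $\partial D$. At a point $x\in\operatorname{ri}\Delta$, the equality $f_1(x)=x$ would force $v(x)=0$. So $f_1:D\to\Delta$ has no fixed point.

For $t\in\ ]0,1[$, the map $g_0(x)=x+t(f_1(x)-x)$ also has no fixed point, and

$$k(x,g_0(x))\le(1-t)(\varphi(x)-\rho)+t\,k(x,f_1(x)).$$

The compact set $\{x\in D:k(x,f_1(x))\ge0\}$ lies in $U_\rho$ by (4). So for small $t$ we have $k(x,g_0(x))<0$ on all of $D$. Fix such a $t$.

*Step 3: extension.* Extend $g_0$ to a weakly continuous $g_1:W_\rho\to\Delta$. The set $\{x\in W_\rho:k(x,g_1(x))\ge0\}$ is weakly closed and disjoint from $D$. Take a weakly continuous $\theta:W_\rho\to[0,1]$ equal to $0$ on this set and to $1$ on $D$. Put $g=\theta g_1+(1-\theta)f$. Then

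$$k(x,g(x))<0\quad\text{and}\quad g(x)\ne x\qquad(x\in W_\rho).$$

The inequality follows from convexity and (4). A fixed point would lie in $D$, where $g=g_0$.

In the weak topology $K$ is regular and $\sigma$-compact, hence normal. So $g$ extends to a weakly continuous map $g:K\to\Delta$.

*Step 4: the new operator.* By weak compactness there are $\ell_1,\dots,\ell_m\in X^*$ such that

$$q(x)=\sum_{j=1}^m\langle\ell_j,g(x)-x\rangle^2$$

is positive on $W_\rho$. The function $\lambda(x)=\max\{0,-k(x,g(x))\}$ is weakly continuous on bounded sets and positive on $W_\rho$. Choose $M>0$ with $M\lambda q\ge\rho-\min\varphi$ on $W_\rho$, and define

$$\tilde T(x)=T(x)-M\lambda(x)\sum_{j=1}^m\langle\ell_j,g(x)-x\rangle\,\ell_j .$$

This operator is completely continuous, and

$$\tilde h(x,g(x))=h(x,g(x))-M\lambda(x)q(x).$$

On $W_\rho$ we have $h(x,g(x))<\rho-\min\varphi$, which proves (a).

Now let $\varphi(x)\ge\rho$. If $\lambda(x)>0$, then

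$$\tilde h(x,g(x))\le h(x,g(x))\le k(x,g(x))<0.$$

If $\lambda(x)=0$, then $\tilde h(x,\cdot)=h(x,\cdot)$. This proves (b).

For the stated $\Phi$, we have $P(x)=\{y:\tilde h(x,y)<0\}$ and $Q(x)=\{y:\tilde h(x,y)\le0\}$. Assumption (i) is clear. Convexity of $\tilde h(x,\cdot)$ gives (ii), and weak upper semicontinuity of $\tilde h(\cdot,y)$ on bounded sets gives (iii). The remaining assertions follow from (a) and (b). □

Theorems 1 and 2 identify the guiding pairs for which (D) guarantees existence. In finite dimensions there is also a converse for each individual problem.

**Theorem 3.** *Let $X$ be Euclidean, $\varphi=\frac12\|\cdot\|^2$ and $\rho>\min_K\varphi$. Let $\Phi$ satisfy (i)–(iii) and have no solution outside $U_\rho$. The following are equivalent.*

*(a) Condition (D) holds for some continuous $T$ with $\operatorname{ind}(\varphi,T,\rho)\ne0$.*

*(b) Every $\tilde\Phi$ that satisfies (i)–(iii) and agrees with $\Phi$ on $(K\setminus U_\rho)\times K$ has a solution.*

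*Proof.* Since (D) involves only points with $\varphi(x)=\rho$, Theorem 1 shows that (a) implies (b).

Assume (b). The solution set of $\Phi$ is closed, hence compact. So there is $\rho_0\in\ ]\min\varphi,\rho[$ such that $N=W_\rho\setminus U_{\rho_0}$ contains no solution. Selection and extension give a continuous $s:K\to K$ with $s(x)\in P(x)$ on $N$. For $T=-s$,

$$h(x,s(x))=-\tfrac12\|x-s(x)\|^2<0\qquad(x\in N).$$

Thus (D) holds and all levels in $[\rho_0,\rho]$ are regular.

Suppose that their common index is zero. Take $\tilde h$ from Theorem 2 at level $\rho_0$, and put $A(x)=\{y:\tilde h(x,y)<0\}$ and $B(x)=\{y:h(x,y)<0\}$. Fix $\rho_1\in\ ]\rho_0,\rho[$ and define

$$\tilde P(x)=\begin{cases}A(x),&\varphi(x)<\rho_0,\\ A(x)\cap B(x),&\varphi(x)=\rho_0,\\ B(x),&\rho_0<\varphi(x)<\rho_1,\\ B(x)\cap P(x),&\varphi(x)=\rho_1,\\ P(x),&\varphi(x)>\rho_1.\end{cases}$$

Each $\tilde P(x)$ is nonempty and convex, omits $x$, and contains $]x,y]$ whenever it contains $y$. The sets $\{x:y\in\tilde P(x)\}$ are open. Indeed, the same is true of $A$, $B$ and $P$, and at each junction we took the intersection.

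Let $\tilde\Phi(x,\cdot)=\Phi(x,\cdot)$ for $\varphi(x)>\rho_1$. For the other $x$, let $\tilde\Phi(x,y)$ be $\{-e(x)\}$ if $y\in\tilde P(x)$, $\{0\}$ if $y=x$, and $\{e(x)\}$ otherwise. Then $\tilde\Phi$ satisfies (i)–(iii) and has no solution, contrary to (b). □

So, within the class of Theorem 3, every sufficient condition for existence that involves only the values $\Phi(x,\cdot)$ for $x\notin U_\rho$ implies ours.

Finally, we explain why we require $\varphi$ to be coercive. Remark 3 of [1] asserts that a convex, weakly coercive function has only bounded lower level sets. This is true for the lower semicontinuous functions considered there when $X$ is finite-dimensional. It fails for $\mu(x)=\sum_nx_n^2/n^2$ on $\ell^2$, whose level set $\{\mu\le0\}$ is $\{0\}$. The next result shows that Theorem 3 and Corollary 1 of [1] fail for every such function.

**Proposition 1.** *Let $\mu:X\to\mathbb R$ be convex, lower semicontinuous and weakly coercive on $K$. The following are equivalent.*

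*(a) The function $\mu$ is coercive on $K$.*

*(b) Problem (GVEP1) has a solution whenever $\Phi$ satisfies (i), (ii) and (G) with this $\mu$, and its restriction to every nonempty, bounded, closed, convex subset of $K$ has a solution.*

*If (a) fails, the counterexample can be chosen with all the sets $\{x\in K:y\notin P(x)\}$ weakly closed.*

*Proof.* That (a) implies (b) is the argument of [1]. With the data of Remark 2, let $x$ solve the problem restricted to $W_\rho$. If $x$ were not a solution on $K$, Lemma 3 would give $y\in P(x)\cap U_\rho$, which is impossible.

Suppose that (a) fails. Write $L_s=\{x\in K:\mu(x)\le s\}$. Let $L_r$ be nonempty and bounded, let $L_s$ be unbounded, and fix $x_0\in L_r$. If $\mu(x_0)<r$, then $x_0+\theta(L_s-x_0)\subseteq L_r$ for small $\theta>0$, which is impossible. So $\mu(x_0)=r<s$.

By the uniform boundedness principle, some $\ell\in X^*$ is unbounded above on $L_s$. Put

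$$\Phi(x,y)=\{\langle\ell,x-y\rangle e(x)\}.$$

Assumptions (i), (ii) and the closedness property are clear. The solutions on any set are the maximizers of $\ell$ on that set. They exist on every nonempty, bounded, closed, convex subset of $K$, but not on $K$.

To verify (G), let $\mu(x)>r$ and choose $\theta\in\ ]0,1]$ with $r+\theta(s-r)<\mu(x)$. Take $u\in L_s$ with $\langle\ell,u\rangle$ so large that $z=x_0+\theta(u-x_0)$ satisfies $\langle\ell,z\rangle\ge\langle\ell,x\rangle$. Then $z\in Q(x)$ and $\mu(z)<\mu(x)$. □

## 4. Existence Results for (GVEP2a) and (GVEP2b)

For the second formulation we put

$$P(x)=\{y\in K:\Phi(x,y)\cap V(x)\ne\emptyset\},\qquad Q(x)=\{y\in K:\Phi(x,y)\cap(-C(x))\ne\emptyset\}.$$

We read (ii), (iii), (iii′) and (D) with these sets. In (G), the inclusion is replaced by $z\in Q(x)$.

**Theorem 4.** *With these conventions, Theorems 1–3, Corollary 1 and Proposition 1 hold for (GVEP2a) and (GVEP2b). In particular, under (i), (ii), (iii′) and (D), a nonzero index guarantees a solution in $W_\rho$.*

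*Proof.* The solutions are again the points with $P(x)=\emptyset$. We still have $P(x)\subseteq Q(x)$, and (i) gives $x\in Q(x)\setminus P(x)$. The proofs in Section 3 use the given bifunction only through these facts and the stated assumptions. The values constructed in those proofs are singletons, for which the two definitions of $P$ and $Q$ coincide. □

Corollary 3 and Remark 6 of [1], for coercive $\mu$, correspond to $T=0$.

## 5. Applications and Examples

Our first example is a class of vector problems guided by a saddle.

**Example 1.** Let $K=X=\ell^2$, $Y=\mathbb R^m$, $C(x)=\mathbb R^m_+$ and $Ax=(-x_1,x_2,x_3,\dots)$. For $j=1,\dots,m$, let $b_j:X\times X\to\mathbb R$ vanish on the diagonal, be convex in $y$, and be weakly upper semicontinuous in $x$ on bounded sets. Suppose that

$$b_j(x,y)\le(\gamma\|x\|+c)\|y-x\|$$

for some $\gamma\in[0,1[$ and $c\ge0$. Put

$$\Phi(x,y)=\Bigl\{\bigl(\langle Ax,y-x\rangle+b_j(x,y)\bigr)_{j=1}^m\Bigr\}.$$

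Since $\langle Ax,x\rangle=\|x\|^2-2x_1^2$ is weakly lower semicontinuous, (i)–(iii) hold for (GVEP1a).

Take $\varphi=\frac12\|x\|^2$ and $\psi=-x_1^2$, so that $\mu(x)=\frac12\langle Ax,x\rangle$. For $z=x-Ax$ we have $\mu'(x;z-x)=-\|x\|^2$. Moreover, $z\in Q(x)$ as soon as $\|x\|\ge c/(1-\gamma)$. Corollary 1(b) therefore gives a solution. By Lemma 2(d), the index is $-1$.

Truncation fails here already for $m=1$ and $b_1=0$, where the only solution is $0$. Let $H$ be bounded, closed and convex, with $(t,0,0,\dots)\in H$. A minimizer of $\mu$ on $H$ solves the problem restricted to $H$, and it satisfies $|x_1|\ge|t|$. Hence no condition can hold that keeps the solutions of large truncations bounded or makes them solutions on $K$. This excludes (G) for every convex coercive function. The asymptotic condition of [11, Theorem 2] also fails, since $\langle Ax,y-x\rangle\to+\infty$ along the first axis for every $y$.

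The second example shows that, once $T\ne0$ is allowed, (iii′) cannot be replaced by solvability on bounded sets.

**Example 2.** Let $K=X=Y=\mathbb R$ and $C(x)=\mathbb R_+$. Put $\Phi(x,y)=\{x-y\}$ for $x\ge0$ and $\Phi(x,y)=\{y-x\}$ for $x<0$. Assumptions (i) and (ii) hold. On an interval $[a,b]$, the point $b$ is a solution if $b\ge0$, and $a$ is a solution otherwise.

For $\varphi(x)=x^2/2$ and $T(x)=-2x$, condition (D) holds at every positive level with $z=2x$, and the index is $-1$. Nevertheless, the problem has no solution on $\mathbb R$.
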